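# Cascading Hybrid Bandits without Discounting Relevance: Sharp Thresholds for Learning Diversity from Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascade hybrid bandits, an item attracts a user through its own relevance and through the diversity that it adds to the items above it. Existing guarantees discount the whole reward, although only diversity makes ranking hard. We compete with the best list when relevance is counted in full and diversity is multiplied by $c$, and we determine how large $c$ can be. The main obstacle is that a click does not reveal which of the two effects caused it.

For an unknown monotone submodular diversity function, the threshold is $(e-2)/(e-1)\approx0.418$, strictly below the offline constant $1-1/e$. For coverage functions, which include the model of Li, Feng and de Rijke, the threshold is $1-1/e$. Below each threshold, we give a polynomial-time algorithm with $\tilde O(\sqrt n)$ regret in $n$ steps. Above the first, every algorithm has linear regret for exponentially many steps. Above the second, efficient learning implies $\mathrm{NP}=\mathrm{RP}$.

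## 1 Introduction

A recommender earns clicks by showing items that the user likes and by not repeating itself. Li, Feng and de Rijke [14] capture both effects in *cascade hybrid bandits*, where the attraction of an item is a linear relevance score plus a submodular gain in topic coverage. Their algorithm, CascadeHybrid, builds lists greedily. Its regret is measured against $\eta$ times the optimal reward, where $\eta\le1-1/e$ and can be as small as $(1-1/e)/K$ for lists of length $K$.

Such a guarantee allows the learner to lose over a third of the clicks of a user who cares only about relevance. It therefore does not show that a hybrid ranker is as good as a pure relevance ranker. No improvement of $\eta$ within $(0,1)$ changes this. We ask instead: *how much of the value of diversity can be secured against a benchmark that concedes nothing on relevance?*

For offline set optimization the answer is $1-1/e$, provided that the linear and submodular parts are given separately [21]. Learning from clicks adds three difficulties. Only the sum of the two parts is observed, and only on lists of length $K$. The reward depends nonlinearly on the order of the items. Finally, when diversity matters little, the benchmark is almost optimal and leaves almost no slack to pay for exploration.

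We make four contributions.

1. For unknown monotone submodular diversity, we show that the threshold is $(e-2)/(e-1)$. It rises to $1-1/e$ if relevance is disclosed, so the gap is the price of not knowing why the user clicked.
2. For coverage diversity, we show that the threshold is $1-1/e$ even without disclosure. This settles the question in the model of [14].
3. We give an algorithm, CascadeProbe, with $\tilde O(\sqrt n)$ regret below both thresholds. It needs no features. With features, its regret is linear in their dimension and independent of the number of items.
4. We show that the greedy list, which earlier algorithms aim to learn, secures no constant fraction of diversity.

Section 2 gives background. Section 3 defines the benchmark and the algorithm. Section 4 states and proves the guarantees. Section 5 discusses related work, and Section 6 concludes.

## 2 Background

The items are $\mathcal D=[L]$. A list $R=(a_1,\dots,a_K)$ consists of $K\le L$ distinct items, and $R_{<i}=\{a_1,\dots,a_{i-1}\}$. We also write $R$ for the set of its items. For a set function $g$ and $a\notin A$, let $g(a\mid A)=g(A+a)-g(A)$ and $g(a)=g(\{a\})$. For a vector $\mu$, let $\mu(T)=\sum_{a\in T}\mu_a$.

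### 2.1 Cascading bandits

In each of $n\ge2$ steps, the learner displays a list and the user scans it from the top [4, 13]. On reaching position $i$, the user clicks and leaves with probability $\alpha_i$, and otherwise moves on. The learner sees the position of the click, if there is one. The expected reward is $1-\prod_i(1-\alpha_i)$.

### 2.2 Submodular and coverage functions

A function $f$ with $f(\emptyset)=0$ is *monotone submodular* if $f(a\mid A)$ is nonnegative and nonincreasing in $A$. It is a *coverage function* if
$$f(S)=\sum_{T\subseteq\mathcal D}\theta_T\,\mathbf 1[S\cap T\ne\emptyset],\qquad\theta_T\ge0.\tag{1}$$
The probabilistic coverage model of [12, 14] is $f(S)=\sum_{j\le d}\theta^*_j\big(1-\prod_{a\in S}(1-x_a(j))\big)$ with $\theta^*\ge0$ and $x_a\in[0,1]^d$. It has the form (1): topic $j$ corresponds to a random set $T$ that contains each $a$ independently with probability $x_a(j)$.

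The *multilinear extension* $\bar g(y)$ is the mean of $g$ on a set that contains each $a$ independently with probability $y_a$. If $y(\mathcal D)=K$, *randomized pipage rounding* draws in polynomial time a $K$-set $S$ with marginals $y$ such that $\mathbb E\,g(S)\ge\bar g(y)$ for every submodular $g$, monotone or not [3, 23].

## 3 Algorithm

### 3.1 Problem formulation

An instance consists of relevances $\ell(a)\ge0$ and a monotone submodular diversity function $f$. Let $\ell(S)=\sum_{a\in S}\ell(a)$ and $g=\ell+f$. The attraction at position $i$ is $\alpha_i=g(a_i\mid R_{<i})$. We assume that $g(a)\le1-1/B$ for a known $B\ge2$. For example, $B=2$ if no attraction exceeds $1/2$.

We consider two settings.

- **Feature-free.** The learner knows only whether $f$ is promised to be a coverage function.
- **With features.** In addition, $g(a\mid A)=\boldsymbol\phi(a,A)^\top\mathbf w^*$ for a known map $\boldsymbol\phi$ into $\mathbb R^D$, with $\|\boldsymbol\phi\|_2^2\le D$ and $\|\mathbf w^*\|_2\le1$.

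The model of [14] is the coverage case with $m$ relevance features and $d$ topics, so that $D=m+d$. We do not assume that $\ell$ and $f$ are identifiable.

### 3.2 Competing with a discounted benchmark

For $c\in[0,1]$, define
$$r_c(R)=1-\prod_{i=1}^K\big(1-\ell(a_i)-c\,f(a_i\mid R_{<i})\big),\qquad r_c^*=\max_Rr_c(R).$$
The true expected reward is $r_1$. The *$c$-regret* of the displayed lists $R_1,\dots,R_n$ is
$$\mathrm{Reg}_c(n)=n\,r_c^*-\mathbb E\sum_{t=1}^nr_1(R_t).$$
The benchmark $r_c^*$ is at least the relevance-only optimum $r_0^*$, and it is the true optimum when $f=0$. Since $1-\prod_i(1-c\alpha_i)$ is concave in $c$, we also have $r_c^*\ge c\,r_1^*$. A bound on $c$-regret therefore bounds the usual $c$-scaled regret as well.

It is convenient to take logarithms. Let $\psi(u)=-\log(1-u)$ and
$$\Psi_c(R)=\sum_i\psi\big(\ell(a_i)+c\,f(a_i\mid R_{<i})\big),\qquad\Psi=\Psi_1.$$
Then $r_c=1-e^{-\Psi_c}$. On $[0,1-1/B]$ we have $1\le\psi'\le B$.

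The greedy benchmark of [12, 14] repeatedly appends the item of largest true attraction.

**Proposition 1.** *For every $c\in(0,1]$ and $K>4/c$, there is an instance of the model of [14] whose greedy list has reward less than $r_c^*$.*

*Proof.* Take $K$ topics of weight $1/K^2$. For each topic, one item covers only that topic and has relevance $u=(K-2)/K^2$. One further item covers all topics and has relevance $0$. Greedy takes this item first, because $1/K>u+1/K^2$. Its list has $\Psi=\psi(1/K)+(K-1)\psi(u)\le K\psi(u)+4/K^2$. The other $K$ items have $\Psi_c\ge K\psi(u)+c/K$. ∎

### 3.3 CascadeProbe

Define
$$c_{\rm sub}=\frac{e-2}{e-1},\qquad c_{\rm cov}=1-\frac1e.$$
Let $c^\circ$ be $c_{\rm cov}$ if $f$ is promised to be a coverage function, and $c_{\rm sub}$ otherwise. Fix $0\le c<c^\circ$ and put $\varepsilon=(c^\circ-c)/2$. The algorithm uses a constant $\kappa\in(0,1/2]$ that depends only on $\varepsilon$ and is set in Lemma 6. Let $\Gamma=28K^3B^2/\kappa$.

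**Estimates.** Each pair $(a,A)$ has an estimate $\hat g(a\mid A)$, clipped to $[0,1-1/B]$, and a radius, capped at $1$.

- Without features, the estimate is the mean of the $j$ observations recorded for the pair. The radius is $\sqrt{\log(2n^3)/(2j)}$. An unobserved pair has estimate $0$ and radius $1$.
- With features, we use ridge regression on the recorded observations, with $\mathbf M=\mathbf I+\sum\boldsymbol\phi\boldsymbol\phi^\top$. The radius is $\gamma\|\boldsymbol\phi(a,A)\|_{\mathbf M^{-1}}$, where $\gamma=1+\frac12\sqrt{D\log(1+n)+2\log n}$.

Let $\rho(R)$ be the largest radius among the pairs $(a_i,R_{<i})$, and let $\hat\Psi(R)=\sum_i\psi(\hat g(a_i\mid R_{<i}))$.

The algorithm keeps an *archive*, which initially holds one arbitrary list. A background process, the *explorer*, adds lists to the archive and asks for lists to be *probed*.

> **Algorithm 1: CascadeProbe.** At each step $t$:
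>
> 1. Run the explorer until it waits on a probe or has halted.
> 2. Among the archived lists and the list being probed, display a list $R_t$ of largest *index* $\hat\Psi(R)+\Gamma\rho(R)$.
> 3. Before seeing the feedback, fix a position of $R_t$ with radius $\rho(R_t)$. If the user reaches it, record whether it is clicked.

The explorer works in stages. A stage of scale $\delta$ acts on the guess that every item $b$ of the benchmark list has $f(b)\le\delta$. It uses the accuracy $\xi=\kappa\delta/(KB)$.

The state consists of disjoint sets $P$ of *pinned* and $Q$ of *free* items, and estimates $u_a$ of $g(a)$. Let $k=K-|P|$. A $K$-set or list $S$ is *admissible* if $P\subseteq S\subseteq P\cup Q$. A probe of an admissible list $R$ is checked when it is issued and again at each step:

- If $\hat g(a_i\mid R_{<i})+\rho(R)<u_{a_i}-2\delta$ for some $i$, it raises an *alarm* on $a_i$. The explorer halts if $a_i\in P$ or $|Q|=k$. Otherwise it deletes $a_i$ from $Q$ and restarts the stage.
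- If there is no alarm and $\rho(R)\le\xi$, the probe *returns* the current estimates.
- In the remaining case, the explorer *waits*.

To *query* $(b,A)$, the explorer probes an admissible list that starts with the items of $A$ followed by $b$, and reads off $\hat g(b\mid A)$.

> **Algorithm 2: the explorer.** Start with $P=\emptyset$, $Q=\mathcal D$ and $u=0$. For $\delta=1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$:
>
> 1. Run the solver of Section 3.4 and archive its output lists.
> 2. Query $(a,\emptyset)$ for every $a\in P\cup Q$, and call the answer $u'_a$.
> 3. Let $R_{\rm top}$ list $P$ and the $k$ free items of largest $u'_a$. Probe it, and then archive it.
> 4. Let $\vartheta$ be the $k$-th largest value of $\psi(u'_a)$ in $Q$. Pin the free items with $\psi(u'_a)>\vartheta+5KB\delta$. Delete the free items with $\psi(u'_a)<\vartheta-5KB\delta$. Set $u=u'$.

Step 4 never pins the $k$-th item, so $k\ge1$ throughout.

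### 3.4 The two solvers

Both solvers work with *weighted sets* $(S,\sigma)$, where $\sigma\in[1,B]^S$. A weighted $K$-set is output as a list in order of nonincreasing weight. Let $S^v=\{a\in S:\sigma_a\ge v\}$ and $\psi^*(s)=s-1-\log s$.

An expectation of the form $\mathbb E\,g(b\mid A)$ is estimated by drawing $N$ independent copies of $A$, querying them, and averaging. Here $N$ is $\log n$ times a sufficiently large polynomial in $L$ and $B$.

**Submodular solver.** Let $A_p$ retain each item of $A$ independently with probability $p$. We apply the potential of Filmus and Ward [10] to the observable function $g$:
$$h(A)=\int_0^1\frac{e^p}{e-1}\,\frac{\mathbb E\,g(A_p)}p\,dp,\qquad h(b\mid A)=\int_0^1\frac{e^p}{e-1}\,\mathbb E\,g(b\mid A_p)\,dp.$$
The solver performs local search on
$$\Phi(S,\sigma)=\int_0^Bh(S^v)\,dv-\sum_{a\in S}\psi^*(\sigma_a).$$
It starts from any admissible $S$ with $\sigma_a=1/(1-u_a)$. A move replaces $a\in S$ by an item $b$ with weight $s\in[1,B]$, where $S-a+b$ is admissible and $b=a$ is allowed. The move changes $\Phi$ by
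$$\int_0^sh(b\mid S^v-a)\,dv-\psi^*(s)-\int_0^{\sigma_a}h(a\mid S^v-a)\,dv+\psi^*(\sigma_a).\tag{2}$$
For each marginal $h(b\mid A)$ that occurs in (2), the solver first queries $(b,A)$ and then estimates the marginal by sampling. It makes any move whose estimated gain exceeds $5B\xi$. It stops when there is none, or after more than $28K^2\delta/\xi$ moves.

**Coverage solver.** Lemma 4 supplies an integer $k_0\ge2$ and, for $H\in\{1,90\}$, finitely many coefficients $\lambda_i^H$ and rates $p_i^H$. If $k<k_0$, the solver runs the following procedure once for each admissible set $S$, with $(P,Q,k)$ replaced by $(S,\emptyset,0)$ inside the procedure. Otherwise it runs the procedure once as it stands.

Let $\mu\ge0$ be supported on $P\cup Q$ with $\mu(Q)\le k$. To draw the random set $A(p,\mu)$, include each $a$ independently with probability $1-e^{-p\mu_a}$. If at least $k$ free items are included, remove all free items.

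Given $y\in[0,1]^{P\cup Q}$ with $y(Q)\le k$, put
$$\mu_a=\min(y_a,0.4),\qquad\zeta_a=\frac{\mu_ae^{-\mu_a}}{y_a}\quad(\zeta_a=1\text{ if }y_a=0).$$
Let $\mu^{-b}$ be $\mu$ with coordinate $b$ set to zero. The *score* of $b$ is
$$V_b(y)=\zeta_bG_b^1+(1-\zeta_b)G_b^{90},\qquad G_b^H=\sum_i\lambda_i^H\,\mathbb E\,g\big(b\mid A(p_i^H,\mu^{-b})\big).\tag{3}$$
Every marginal in (3) can be queried. The signed combination $G_b^{90}$ imitates the attraction of $b$ below a set much too large to display. It stands in for the unobservable $\ell(b)$.

Allow item $a$ the weights $1/(1-u)$, where $u\in[0,1-1/B]$ is a multiple of $\xi$ and $|u-u_a|\le3\delta$. Let $\mathcal P$ be the polytope of nonnegative vectors $(q_{a,s})$, indexed by items and their allowed weights, such that $\sum_sq_{a,s}$ equals $1$ on $P$, is at most $1$ on $Q$, and sums to $k$ over $Q$. Define
$$y_a^v=\sum_{s\ge v}q_{a,s},\qquad U_{a,s}(q)=\int_0^sV_a(y^v)\,dv-\psi^*(s).$$

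The procedure has three steps.

1. Query $(b,\{a\})$ for all distinct $a,b\in P\cup Q$.
2. Run $J=\mathrm{poly}(L,B)$ iterations of online projected gradient ascent on $\mathcal P$. The gain vector at the iterate $q$ is a sampled estimate $\hat U$ of $U(q)$.
3. Round every iterate $N$ times and output all resulting lists. One rounding draws $S$ from $y^1$ by pipage rounding, and independently gives each $a\in S$ weight $s$ with probability $q_{a,s}/y_a^1$.

### 3.5 Computational complexity

There are $O(\log n)$ stages and at most $L$ restarts. The ratio $\delta/\xi=KB/\kappa$ does not depend on the scale. In (2) there are at most $K+1$ distinct sets $S^v$, and the best $s$ between two consecutive weights has a closed form.

Thus, for fixed $c$, the explorer probes and archives only $\mathrm{poly}(L,B,\log n)$ lists *over the whole run*. Each step takes $\mathrm{poly}(L,B,D,\log n)$ arithmetic operations and feature evaluations. For coverage, the degree of these polynomials depends on $c$ through $k_0$.

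## 4 Analysis

### 4.1 Performance guarantees

**Theorem 1.** *Fix $c<c_{\rm sub}$ for monotone submodular diversity, or $c<c_{\rm cov}$ for coverage diversity. On every instance, CascadeProbe satisfies*
$$\mathrm{Reg}_c(n)\le\mathrm{poly}(L,B,\log n)\,\sqrt n\qquad\text{without features,}$$
$$\mathrm{Reg}_c(n)=O\big(K^3B^2D\sqrt n\,\log n\big)\qquad\text{with features.}$$
*The polynomial and the implied constant depend only on $c$.*

**Theorem 2.** *Neither threshold can be raised.*

*(a) Fix $c\in(c_{\rm sub},1]$. For all large $K$ there is $L=O(K)$ with the following property. For every feature-free algorithm and every $n\le2^{K/2}$, some instance with monotone submodular diversity and $B=2$ has $\mathrm{Reg}_c(n)=\Omega(n)$. This holds even if computation is unlimited and the exact attractions of each displayed list are revealed.*

*(b) Fix $c\in(c_{\rm cov},1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has $\mathrm{Reg}_c(n)\le\mathrm{poly}(L,d)\,n^{1-\Omega(1)}$ in the model of [14], even if $B=2$ and all parameters are known.*

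The factor $\sqrt n$ is necessary for every $c$, because the case $f=0$, $K=1$ is an ordinary bandit. We have not optimized the dependence on $K$.

### 4.2 Proof of Theorem 1

With probability at least $1-1/n$, every estimate is within its radius of the truth at all steps. Without features, this is Hoeffding's inequality with a union bound over at most $n$ observed pairs and $n$ sample sizes. With features, it follows from the bound $\|\hat{\mathbf w}-\mathbf w^*\|_{\mathbf M}\le\gamma$ of [1, Theorem 2]. Call this event $\mathcal E$.

Let $W(S)=\sum_{a\in S}\psi(g(a))$. By submodularity, $\Psi_c(R)\le\Psi(R)\le W(R)$.

**Lemma 1.** *On $\mathcal E$, the following hold during a stage of scale $\delta$.*

1. *$|u_a-g(a)|\le\delta$ on $P\cup Q$, and $\psi(g(a))$ varies by at most $22KB\delta$ over $Q$. Hence $W$ varies by at most $22K^2B\delta$ over admissible sets.*
2. *An alarm on $a$ implies $f(a)>\delta$.*
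3. *If a probe of $R$ raises no alarm, then $g(a_i\mid R_{<i})\ge g(a_i)-3\delta-2\rho(R)$ for all $i$. If it returns, then $g(a_i\mid R_{<i})\ge g(a_i)-4\delta$.*

*Proof.* Part 1 is clear for $\delta=1$. At the end of a stage, the new estimates have error at most $\xi\le\delta/2$. After step 4, $\psi(g(a))$ therefore varies over $Q$ by at most $10KB\delta+B\delta\le22KB(\delta/2)$.

An alarm gives $g(a\mid A)<u_a-2\delta\le g(a)-\delta$. Hence $f(a)\ge g(a)-g(a\mid A)>\delta$.

Without an alarm, $g(a_i\mid R_{<i})\ge\hat g(a_i\mid R_{<i})-\rho(R)\ge u_{a_i}-2\delta-2\rho(R)$. Part 3 follows from part 1. ∎

#### From lists to set functions

The next lemma removes the dependence on order. It combines convex duality for $\psi$ with the Lovász extension [16]. Define
$$\Lambda_c(S,\sigma)=\int_0^B(\ell+cf)(S^v)\,dv-\sum_{a\in S}\psi^*(\sigma_a).$$
We use the tangent inequality $\psi(u)\ge su-\psi^*(s)$, which is an equality at $s=1/(1-u)$.

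**Lemma 2.** *If $R$ lists $S$ in order of nonincreasing $\sigma$, then $\Psi(R)\ge\Lambda_1(S,\sigma)$. Conversely, let $O$ be a list in which item $b$ has $c$-discounted attraction $\alpha_b$. For all weights $\tau$,*
$$\Lambda_c(O,\tau)\ge\sum_{b\in O}\big(\tau_b\alpha_b-\psi^*(\tau_b)\big).$$
*The right side equals $\Psi_c(O)$ when $\tau_b=1/(1-\alpha_b)$.*

*Proof.* Each $S^v$ is a prefix of $R$, so $\int g(S^v)\,dv=\sum_i\sigma_{a_i}g(a_i\mid R_{<i})$. The tangent inequality gives the first claim. For the second, submodularity gives $(\ell+cf)(O^v)\ge\sum_{b\in O^v}\alpha_b$, and we integrate over $v$. ∎

#### An inequality for submodular diversity

**Lemma 3.** *For all sets $A$ and $O$,*
$$g(A)+\sum_{b\in O}h(b\mid A-b)-\sum_{a\in A}h(a\mid A-a)\ \ge\ \ell(O)+c_{\rm sub}f(O).$$

*Proof.* The left side is linear in $g$. Since $e^p/(e-1)$ is a probability density on $[0,1]$, the contribution of $\ell$ is exactly $\ell(O)$.

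For $f$, let $F(p)=\mathbb Ef(A_p)$. Then $F'(p)=\sum_{a\in A}\mathbb Ef(a\mid A_p-a)$, and
$$\sum_{b\in O}\mathbb Ef(b\mid A_p-b)\ge\mathbb Ef(A_p\cup O)-F(p).$$
Add the items of $A\setminus O$ to $O$ one at a time. Omitting earlier items only increases each marginal, so, as in [7],
$$\mathbb Ef(A_p\cup O)\ge(1-p)f(O)+p\,f(A\cup O)\ge(1-p)f(O)+p\,f(A).$$
The contribution of $f$ is therefore at least
$$f(A)+\frac1{e-1}\int_0^1e^p\big[(1-p)f(O)+p\,f(A)-F(p)-F'(p)\big]\,dp.$$
We have $\int e^p(1-p)=e-2$, $\int e^pp=1$ and $\int e^p(F+F')=e\,f(A)$. The terms in $f(A)$ cancel, leaving $c_{\rm sub}f(O)$. ∎

#### An inequality for coverage diversity

For coverage, marginals below large random sets can be recovered from marginals below small ones. Put $\varepsilon'=\varepsilon/43$.

**Lemma 4.** *There are $k_0\ge2$ and, for $H\in\{1,90\}$, finitely many reals $\lambda_i^H$ and rates $p_i^H\in[1/8,3/8]$, all depending only on $\varepsilon$, with $\sum_i\lambda_i^H=1$ and the following property. Suppose that $Q=\emptyset$ or $k\ge k_0$. Let $\mu\ge0$ be supported on $P\cup Q$ with $\mu(Q)\le k$. For every set $T$, with $z=e^{-\mu(T)/8}$,*
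$$0\le\sum_i\lambda_i^H\Pr\big[A(p_i^H,\mu)\cap T=\emptyset\big]-e^{-H\mu(T)}\le\varepsilon'z(1-z).$$

*Proof.* The functions $z^r$ with $r\in[0,1]$ span a dense subspace of $C[0,1]$. Indeed, suppose that a finite signed measure annihilates them. Its integral of $z^r$ is analytic in $r$ for $\operatorname{Re}r>0$, so it vanishes there. The measure then annihilates all polynomials and is zero.

The function $(z^{8H}-z)/(z(1-z))$ is a polynomial. Choose $\chi$ in the above span that exceeds it by between $\varepsilon'/3$ and $2\varepsilon'/3$ on $[0,1]$. Define the coefficients and rates by
$$z+z(1-z)\chi(z)=\sum_i\lambda_i^Hz^{8p_i^H}.$$
The exponents lie in $[1,3]$, and $z=1$ gives $\sum_i\lambda_i^H=1$. Before free items are removed, a sample of rate $p$ misses $T$ with probability $z^{8p}$. Without removal, the difference in the lemma thus lies between $\frac{\varepsilon'}3z(1-z)$ and $\frac{2\varepsilon'}3z(1-z)$.

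Removal has no effect if $Q=\emptyset$. Otherwise, it matters only when the sample misses $T\cap P$, meets $T\cap Q$, and has $X\ge k$ free items. By independence and a union bound over $T\cap Q$, this has probability at most
$$e^{-\mu(T\cap P)/8}\cdot\min(1,\mu(T))\cdot\Pr[X\ge k-1].$$
The first factor is at most $ze^{k/8}$, and the second is at most $9(1-z)$. The third is at most $2^{1-k}\,\mathbb E2^X\le2^{1-k}e^{3k/8}$. The product is at most $18(\sqrt e/2)^kz(1-z)$. Choose $k_0$ so that $18(\sqrt e/2)^{k_0}\sum_i|\lambda_i^H|\le\varepsilon'/3$ for both values of $H$. ∎

**Lemma 5.** *Let $f$ be a coverage function, and suppose that $Q=\emptyset$ or $k\ge k_0$. For every $y$ as in (3) and every $O\subseteq P\cup Q$,*
$$\bar g(y)+\sum_{b\in O}V_b(y)-\sum_ay_aV_a(y)\ \ge\ \ell(O)+(c_{\rm cov}-\varepsilon)f(O).$$

*Proof.* The coefficients in (3) sum to one, so $\ell$ contributes exactly $\ell(O)$. By (1) and linearity, it remains to treat $g(S)=\mathbf 1[S\cap T\ne\emptyset]$, and we may assume $T\subseteq P\cup Q$. Scores vanish outside $T$, so all sums and products below range over $T$.

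Let $M=\mu(T)$ and $M_a=M-\mu_a$. Define the ideal scores
$$\nu_a=\zeta_ae^{-M_a}+(1-\zeta_a)e^{-90M_a}\ge0.$$
By Lemma 4,
$$0\le V_a-\nu_a\le\varepsilon'e^{-M_a/8}M_a/8.\tag{4}$$

Put $\Delta_a=y_a(1-\zeta_a)=y_a-\mu_ae^{-\mu_a}$ and $w_a=1-(1-y_a)e^{\mu_a}$. We have $\mu_ae^{-\mu_a}\ge y_a(1-y_a)$, because $e^{-y}\ge1-y$ and $0.4e^{-0.4}>1/4$. Also $1-(1-y)e^y\ge y^2/2$. Therefore
$$\zeta_a\ge1-y_a,\qquad0\le\Delta_a\le y_a^2,\qquad y_a^2/2\le w_a\le y_a\le2.5\mu_a.\tag{5}$$
Define
$$Z=\bar g(y)-\sum_ay_a\nu_a=1-\prod_a(1-y_a)-Me^{-M}-\sum_a\Delta_ae^{-90M_a}.$$

*Step 1: a lower bound on $Z$.* Let
$$Z_0=1-e^{-M}-\sum_a(1-e^{-\mu_a})e^{-M_a}.$$
This is the probability of drawing at least two items of $T$ when each is drawn independently with probability $1-e^{-\mu_a}$. We use the identities
$$\prod_a(1-y_a)=e^{-M}\prod_a(1-w_a),\qquad\Delta_a=w_ae^{-\mu_a}+\big(1-e^{-\mu_a}-\mu_ae^{-\mu_a}\big).$$
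The last bracket is nonnegative, so we may bound its factor $e^{-90M_a}$ by $e^{-M_a}$. This gives
$$Z\ge Z_0+e^{-M}\Big[1-\prod_a(1-w_a)-\sum_aw_ae^{-89M_a}\Big].$$
Take independent events with probabilities $w_a$, and let $X_a$ count those other than the $a$-th that occur. By Jensen's inequality and (5),
$$1-\prod_a(1-w_a)=\sum_aw_a\,\mathbb E\frac1{1+X_a}\ge\sum_a\frac{w_a}{1+2.5M_a}\ge\sum_aw_ae^{-89M_a}.$$
Hence $Z\ge Z_0\ge0$.

*Step 2: $Z+\nu_b\ge1-1/e$ for every $b\in T$.* If $y_b\le0.4$ and $M\le0.45$, then $\nu_b\ge e^{-M}\ge e^{-0.45}>1-1/e$.

Otherwise $M\ge0.4$, and $M_a\ge0.05$ for every $a\ne b$. Since $\mu_a\le0.4$, it follows that $M_a\ge M/9$ for these $a$. Let $Y=\sum_{a\ne b}y_a^2\le2.5M$. Using $\Delta_b\le1-\zeta_b$ and (5),
$$Z+\nu_b\ge1-Me^{-M}+\Big[\zeta_be^{-M_b}-\prod_a(1-y_a)\Big]-Ye^{-10M}.$$
By (5), $\prod_a(1-y_a)\le\zeta_be^{-M_b}e^{-Y/2}$. Moreover, $\zeta_be^{-M_b}\ge0.4e^{-M}$. The bracket is therefore at least
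$$0.4e^{-M}\frac Y{2+Y}\ge\frac{Ye^{-M}}{5+6.25M}\ge Ye^{-10M},$$
where the last step uses $e^{9M}\ge5+6.25M$ for $M\ge0.4$. Thus $Z+\nu_b\ge1-Me^{-M}\ge1-1/e$.

*Step 3: the approximation error.* The probability $Z_0$ is at least the probability of drawing exactly two items at the smaller intensities $\mu_a/8$. Hence $Z_0\ge e^{-M/8}\sum_a\mu_aM_a/128$. By (4) and (5),
$$\sum_ay_a(V_a-\nu_a)\le\frac{2.5e^{0.05}}8\,\varepsilon'e^{-M/8}\sum_a\mu_aM_a\le43\varepsilon'Z_0\le\varepsilon Z.$$
The left side of the lemma is thus at least $(1-\varepsilon)Z+\sum_{b\in O\cap T}\nu_b$. This is nonnegative, and by Step 2 it is at least $c_{\rm cov}-\varepsilon$ when $O$ meets $T$. ∎

#### Correctness of the solvers

**Lemma 6.** *For a suitable $\kappa=\kappa(\varepsilon)$, the following holds on $\mathcal E$, outside a further event of probability at most $1/n$. Suppose that a solver call at scale $\delta$ finishes, and that $O$ is an admissible list with $f(b)\le\delta$ for all $b\in O$. Then some output list satisfies*
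$$\Psi(R)\ge\Psi_{c+\varepsilon}(O)-\varepsilon\delta/2.$$

*Proof. Sampling.* In the submodular solver, the preliminary query and Lemma 1 give $g(b\mid A)\ge g(b)-4\delta$. The same bound then holds for every subset of $A$. In the coverage solver, (1) and the preliminary queries give
$$g(b)-g(b\mid A)\le\sum_{a\in A}\big(g(b)-g(b\mid\{a\})\big)\le4K\delta$$
for every set $A$ that can be sampled.

In both cases, the true values being sampled lie in an interval of length $4K\delta$, and the samples are fresh. By Hoeffding's inequality and the choice of $N$, all their averages are within $\xi$ of their means, except with total probability $1/(2n)$. Each answer adds an error of at most $\xi$. So every estimated expectation has error at most $2\xi$.

*Submodular solver.* The estimate of (2) has error at most $4B\xi$, uniformly in $s$. Each move therefore increases $\Phi$ by at least $B\xi$.

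We always have $\Phi(S,\sigma)\le\sum_a(\sigma_ag(a)-\psi^*(\sigma_a))\le W(S)$. For the initial set, the preliminary queries give $g(a\mid S-a)\ge u_a-5\delta$. Since $h(S^v)\ge\sum_{a\in S^v}g(a\mid S-a)$, the initial value is at least
$$\sum_{a\in S}\psi(u_a)-5KB\delta\ge W(S)-6KB\delta.$$
By Lemma 1, $\Phi$ can grow by at most $28K^2B\delta$. So the solver stops because no move qualifies, and then (2) is at most $9B\xi$ for every move.

Let $\tau$ be the weights given by Lemma 2 for $O$ and $c_{\rm sub}$. Choose a bijection $\pi:O\to S$ that fixes $O\cap S$. Both sets contain $P$, so replacing $\pi(b)$ by $b$ with weight $\tau_b$ is a move. Also $h(b\mid S^v-\pi(b))\ge h(b\mid S^v-b)$. Summing (2) over these moves gives
$$\int_0^B\Big[\sum_{b\in O^v}h(b\mid S^v-b)-\sum_{a\in S^v}h(a\mid S^v-a)\Big]dv-\sum_b\psi^*(\tau_b)+\sum_a\psi^*(\sigma_a)\le9KB\xi.$$
Apply Lemma 3 at each level $v$, and then Lemma 2:
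$$\Psi(R)\ge\Lambda_1(S,\sigma)\ge\Lambda_{c_{\rm sub}}(O,\tau)-9KB\xi\ge\Psi_{c_{\rm sub}}(O)-9\kappa\delta.$$
It suffices to take $\kappa=\varepsilon/18$.

*Coverage solver.* If $k<k_0$, consider the run with $S=O$. Let $c'=c+\varepsilon=c_{\rm cov}-\varepsilon$ and $C=\max_H\sum_i|\lambda_i^H|$.

The $c'$-discounted attraction of $b\in O$ lies in $[g(b)-\delta,g(b)]$. Round it down to a multiple $u$ of $\xi$ and put $\tau_b=1/(1-u)$. This is an allowed weight. Lemma 2 gives $\Lambda_{c'}(O,\tau)\ge\Psi_{c'}(O)-KB\xi$. Let $q^*\in\mathcal P$ be the indicator vector of $(O,\tau)$, and define
$$\bar\Lambda(q)=\int_0^B\bar g(y^v)\,dv-\sum_{a,s}q_{a,s}\psi^*(s).$$
Integrating Lemma 5 over $v$ shows that, for every $q\in\mathcal P$,
$$\bar\Lambda(q)+\langle U(q),q^*-q\rangle\ge\Lambda_{c'}(O,\tau).\tag{6}$$
Each coordinate of $\hat U-U$ is at most $2CB\xi$ in absolute value, and $\|q^*-q\|_1\le2K$. Replacing $U$ by $\hat U$ changes (6) by at most $4CKB\xi$.

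With gain vectors of norm at most $G$, projected gradient ascent has average regret $O(G\operatorname{diam}(\mathcal P)/\sqrt J)$ against every fixed point, for any gain sequence [25]. Here $\operatorname{diam}(\mathcal P)\le\sqrt{2K}$, and there are $O(L\delta/\xi)$ coordinates. The range bound above and the choice of allowed weights give
$$\hat U_{a,s}=\psi(g(a))+O(CKB\delta).$$
Subtract $\psi(g(a))$ on the coordinates of each pinned item $a$. On all free coordinates, subtract $\psi(g(a_0))$ for one fixed $a_0\in Q$. The subtracted vector is orthogonal to all differences of points of $\mathcal P$, so neither the iterates nor the regret change. By Lemma 1, the remaining coordinates are $O(CKB\delta)$.

Thus $J=\mathrm{poly}(L,B)$ iterations give average regret at most $KB\xi$, at every scale. By (6), some iterate satisfies
$$\bar\Lambda(q)\ge\Psi_{c'}(O)-(4C+2)KB\xi.$$

With the random weights used in rounding, $S\mapsto\mathbb E_\sigma\Lambda_1(S,\sigma)$ is submodular, and its multilinear extension at $y^1$ is $\bar\Lambda(q)$. Pipage rounding and Lemma 2 therefore give $\mathbb E\,\Psi(R)\ge\bar\Lambda(q)$. Every rounded list is admissible, so
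$$\Psi(R)\le W(O)+22K^2B\delta\le\Psi_{c'}(O)+23K^2B\delta.$$
By Markov's inequality, one rounding achieves $\Psi(R)\ge\Psi_{c'}(O)-(4C+3)KB\xi$ with probability $\Omega(\xi/(K\delta))$. The $N$ repetitions make the total failure probability at most $1/(2n)$. This also covers all eligible $O$ at once, since it is enough to treat the one of largest $\Psi_{c'}(O)$. Take $\kappa=\varepsilon/(8C+6)$. ∎

#### Bounding the regret

*Proof of Theorem 1.* Let $O$ maximize $\Psi_c$. Put $\Psi^\star=\Psi_c(O)$ and $\delta^\star=\max_{b\in O}f(b)$. Let $\delta_0$ be the smallest scale of Algorithm 2 that is at least $\delta^\star$. Then $\delta_0<2\delta^\star$ or $\delta_0\le1/n$. Call a list *good* if $\Psi(R)\ge\Psi^\star-1/n$. We first work on the event of Lemma 6, which has probability at least $1-2/n$.

We claim that, until a good list is archived, the explorer is running at a scale $\delta\ge\delta_0$ and $O$ is admissible. This holds at the start. There are three ways in which it could fail.

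*An alarm.* By Lemma 1, the alarmed item has $f(a)>\delta^\star$, so $a\notin O$. Since $O$ is admissible, $a\notin P$ and $|Q|>k$. The explorer does not halt, and $O$ stays admissible.

*Step 4 of the explorer.* The sets $R_{\rm top}\setminus O$ and $O\setminus R_{\rm top}$ have equal size. We have $\psi(u'_a)\ge\vartheta$ on the first and $\psi(u'_a)\le\vartheta$ on the second. If $O$ stops being admissible, one of these inequalities has margin $5KB\delta$. Then
$$W(R_{\rm top})\ge W(O)+5KB\delta-2KB\xi\ge W(O)+4KB\delta.$$
The probe of $R_{\rm top}$ has returned, so $\Psi(R_{\rm top})\ge W(R_{\rm top})-4KB\delta\ge\Psi^\star$. A good list has already been archived.

*Completion of stage $\delta_0$.* Since $\psi'\ge1$, we have $\Psi_{c+\varepsilon}(O)\ge\Psi^\star+\varepsilon f(O)\ge\Psi^\star+\varepsilon\delta^\star$. By Lemma 6, the solver has output a list with $\Psi(R)\ge\Psi^\star+\varepsilon(\delta^\star-\delta_0/2)$. This list is good, which proves the claim.

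Next, some candidate always has index at least $\Psi^\star-1/n$. A good archived list does, because $|\hat\Psi-\Psi|\le KB\rho$. If there is none, the explorer is waiting on an admissible list $R$ with $\rho(R)>\xi$. Lemma 1 and $W(O)\ge\Psi^\star$ give
$$\hat\Psi(R)\ge W(R)-3KB\delta-3KB\rho(R)\ge\Psi^\star-25K^2B\delta-3KB\rho(R)\ge\Psi^\star-\Gamma\rho(R).$$

Write $\rho_t=\rho(R_t)$. The displayed list has the largest index, so $\Psi^\star-\Psi(R_t)\le2\Gamma\rho_t+1/n$. Hence
$$r_c^*-r_1(R_t)\le e^{-\Psi(R_t)}\big(\Psi^\star-\Psi(R_t)\big)\le2\Gamma e^{-\Psi(R_t)}\rho_t+1/n.$$
The factor $e^{-\Psi(R_t)}$ is the probability of no click. It is at most the conditional probability that an observation is recorded at step $t$. Let $\mathcal T$ be the set of steps with a recorded observation. Charging regret $1$ per step on the failure event, we obtain
$$\mathrm{Reg}_c(n)\le2\Gamma\,\mathbb E\sum_{t\in\mathcal T}\rho_t+3.$$

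With features, [1, Lemma 11] bounds $\sum_{t\in\mathcal T}\min(1,\|\boldsymbol\phi_t\|^2_{\mathbf M_t^{-1}})$ by $2D\log(1+n)$. By Cauchy–Schwarz, $\sum_{t\in\mathcal T}\rho_t\le\gamma\sqrt{2nD\log(1+n)}=O(D\sqrt n\log n)$.

Without features, Section 3.5 shows that at most $I=\mathrm{poly}(L,B,\log n)$ distinct pairs are ever displayed. Summing the radii pair by pair gives $\sum_{t\in\mathcal T}\rho_t=O(\sqrt{In\log n})$. ∎

**Remark (disclosed relevance).** If $\ell$ is given to the learner, Theorem 1 holds for all $c<1-1/e$ and all monotone submodular $f$. At the start of each stage, raise an alarm on any item with $u_a-\ell(a)>2\delta$; such an item has $f(a)>\delta$. Then run the submodular solver with $(1-1/e)h+\ell/e$ in place of $h$. In Lemma 3, the bound $\mathbb Ef(A_p\cup O)\ge f(O)$ now gives the constant $1-1/e$. The remaining items have $\ell(a)\ge u_a-2\delta$, so the bound on the initial potential, and the rest of the proof, are unchanged.

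### 4.3 Proof of Theorem 2

*Part (a).* We hide a set $O$ as in [17, 23], and place all relevance on it. The condition $c>c_{\rm sub}$ is equivalent to $1/e+c(1-1/e)>1-1/e$. So we can fix $\epsilon\in(0,1)$ with
$$\Psi^\circ:=e^{-1-\epsilon}+c\big(1-\epsilon e^{-\epsilon}-e^{-1-\epsilon}\big)>1-1/e.$$
Let $L=\lceil4^{1/\epsilon}\rceil K$, and let $O$ be a uniformly random $K$-set. For a set $S$, put $o=|S\cap O|/K$ and $v=|S\setminus O|/K$. Define
$$\chi(o)=\begin{cases}e^{-o},&o\le\epsilon,\\e^{-\epsilon}(1+\epsilon-o),&\epsilon\le o\le1,\end{cases}$$
$$g(S)=1-\chi(o)\,e^{-\min(v,1)},\qquad\ell(S)=e^{-1-\epsilon}\,o.$$
The function $\chi$ is positive, decreasing and convex, with $e^{-\epsilon}\le-\chi'\le1$. The partial derivatives of $f=g-\ell$ in $o$ and $v$ are
$$-\chi'(o)\,e^{-\min(v,1)}-e^{-1-\epsilon}\qquad\text{and}\qquad\chi(o)\,e^{-v}\,\mathbf 1[v<1].$$
Both are nonnegative and nonincreasing in both variables. Hence $f$ is monotone submodular. Also $g(a)\le1/K$, so $B=2$ is valid. In any order, $\Psi_c(O)\ge\ell(O)+cf(O)=\Psi^\circ$.

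Call a list *typical* if it has at most $\epsilon K$ items of $O$. Every prefix $S$ of a typical list has $g(S)=1-e^{-|S|/K}$, which does not depend on $O$. Since $\psi(u)\le u/(1-u)$, a typical list has $\Psi\le(1-1/e)K/(K-1)$. For large $K$, displaying it costs regret at least some constant $\Delta>0$ that depends only on $c$.

A fixed list is atypical with probability at most $2^K(K/L)^{\epsilon K}\le2^{-K}$. Couple the run on this instance with a run on $g_0(S)=1-e^{-|S|/K}$. The second run is independent of $O$, and the two agree until an atypical list is displayed. All $n$ lists are therefore typical with probability at least $1-2^{-K/2}$. Regret is at least $-1$ per step in any case, so its average over $O$ is at least $n(\Delta-2\cdot2^{-K/2})$. Some $O$ attains this value.

*Part (b).* Write $c=1-1/e+3\epsilon$. Feige [6, proof of Theorem 5.3] shows that it is NP-hard to distinguish set systems on $d$ elements in which some $K$ sets cover everything from those in which every $K$ sets cover at most a fraction $1-1/e+\epsilon$.

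Make the sets items and the elements topics, with $\ell=0$ and $\theta_j^*=\epsilon/d$. The reward of a list is at most $\epsilon$ times the fraction that it covers. If a full cover exists, then $r_c^*\ge1-e^{-c\epsilon}\ge\epsilon(c-\epsilon/2)$.

Simulate the learner for a polynomial number of steps $n$, chosen so that its regret bound is at most $\epsilon^2n/2$. If a full cover exists, a uniformly chosen displayed list covers an expected fraction of at least $c-\epsilon=1-1/e+2\epsilon$. With probability at least $\epsilon$, it covers more than a fraction $1-1/e+\epsilon$. In the other case no list does. This gives $\mathrm{NP}=\mathrm{RP}$. ∎

## 5 Related Work

Cascading bandits were introduced in [13] and given features in [26]. For relevance alone, variance-aware methods achieve a much better dependence on $K$ than ours [15, 22]. Diversity was added through linear submodular bandits [24], their cascade version [12], and the hybrid model [14]. Ann, Hwang and Oh [2] combine relevance and diversity under multinomial logit choice. These diversity-aware methods are greedy, and their guarantees scale the whole reward.

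The closest offline result is that of Sviridenko, Vondrák and Ward [21], who obtain $\ell(O)+(1-1/e)f(O)$ up to a small error; see also [8, 11]. Those algorithms treat $\ell$ and $f$ differently, and need separate access to them. Our submodular solver uses the potential of Filmus and Ward [10]. Lemma 3 shows what that potential guarantees for every hidden decomposition at once, and Theorem 2(a) shows that no method does better.

Pedramfar and Aggarwal [19] show that feasible queries suffice for the optimal ratio in terms of total curvature, using a linear term built from singleton values. Our lower bound shows that the stronger guarantee of [21] does not survive such access when the linear part is arbitrary and hidden. Filmus, Schwartz and Smal [9] separate coverage from general submodular maximization in a different regime, where $K$ is a large constant fraction of $L$.

Sampling with probabilities $1-e^{-\mu_a}$ is the Poisson rounding of Dughmi, Roughgarden and Yan [5]. Lemma 5 has the form of a *feasible linearization* in the sense of Quinn and Aggarwal [20], who also use signed combinations of feasible values. Their framework, like the offline-to-online reduction of [18], gives regret of order $n^{2/3}$ against a scaled optimum. It also gives bounded regret at strictly smaller scale factors, which is impossible for our benchmark because relevance is not discounted.

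## 6 Conclusion

We have determined how much diversity a click-driven ranker can secure when relevance is counted in full. The threshold is $1-1/e$ for topic coverage and $(e-2)/(e-1)$ for unknown monotone submodular diversity. Below each threshold, $\tilde O(\sqrt n)$ regret is achievable in polynomial time, whereas the greedy list secures no constant fraction.

Several questions remain. We do not know the optimal regret at the thresholds themselves, or the optimal dependence on $K$ and $B$. For general submodular diversity with separately known relevance and diversity features, our results place the efficient threshold only between the two constants. Finally, the constants in Lemma 4 come from a density argument, and we have not evaluated the algorithm empirically. A practical ranker with the same guarantee would be valuable.
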